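# The Greedy Dictator Minimizes the Average Guessing Time Just Below Erasure Probability One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which bit should a helper send to a guesser if he has seen only part of the secret? Weinberger and Shayevitz conjectured that when a uniform binary vector is observed through an erasure channel, the best message is the first unerased bit. We prove that there is an absolute constant $\epsilon_0<1/2$ such that, for erasure probabilities $\epsilon\in[\epsilon_0,1/2]$, this Greedy Dictator minimizes the first and second guessing moments among all functions, at every blocklength. The guessing efficiencies on this interval are $1/(2-\epsilon)$ and $(1+\epsilon)/(4-2\epsilon)$. Our $\epsilon_0$ is very close to $1/2$ and is not computed. The right endpoint is sharp, since for these two moments the conjecture fails throughout $(1/2,1)$. The main tool is a sharp inequality for orderings of the Boolean cube: the level-one Fourier weight of an initial segment, averaged over its length, is at most $1/9$.

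## I. Introduction

Alice wants to identify a uniform vector $X^n\in\{-1,1\}^n$ by testing candidates one at a time. Following Massey [2] and Arikan [3], her effort is measured by the $s$th moment of the number of tests, minimized over testing orders. This is denoted by $G_s(X^n)$, or by $G_s(X^n\mid Z)$ if she knows $Z$. In the model of Weinberger and Shayevitz [1], Bob observes a noisy version $Y^n$ of $X^n$ and sends her one bit $f(Y^n)$. The *guessing efficiency* is
$$\gamma_s:=\limsup_{n\to\infty}\ \min_f\ \frac{G_s(X^n\mid f(Y^n))}{G_s(X^n)}.$$

For the binary erasure channel with erasure probability $\epsilon$, it was conjectured in [1, Conjecture 16] that $\gamma_s(\epsilon)$ is attained by the *Greedy Dictator*, which sends the first unerased bit. This function gives $\gamma_1(\epsilon)\le 1/(2-\epsilon)$. The lower bound in [1] is far from it: at $\epsilon=1/2$ it is at most $\sqrt2/e\approx0.52$, against $2/3$.

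We prove the conjecture for $s\in\{1,2\}$ on a short interval $[\epsilon_0,1/2]$ that does not depend on $n$ (Section III). No symmetry or balance is assumed of $f$, and the optimality is exact for every $n$. We also show that the conjecture holds for all $s>0$ at $\epsilon=1/2$, and fails for $s\in\{1,2\}$ when $1/2<\epsilon<1$. We do not determine the efficiency for $\epsilon<\epsilon_0$, or for other moments when $\epsilon\ne1/2$.

The proof reduces the problem to showing that the lexicographic order is extremal *on average over its initial segments*. This cannot be done one segment at a time. As $t\to0$, a lexicographic segment of measure $t$ has level-one weight about $t^2\log_2(1/t)$, while Hamming balls reach the larger value $2t^2\ln(1/t)$. In Section IV we therefore replace orderings by Lipschitz paths of integer-valued functions, a larger class that admits an exact recursion. This gives the result to first order in $1-2\epsilon$. Section V removes the error term.

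*Related Work.* Graczyk and Lapidoth [4] studied guessing with help at a positive rate. The mutual information analogue of the one-bit problem, over the binary symmetric channel, is the Courtade–Kumar conjecture [5]. Samorodnitsky [6] proved it on a dimension-free interval of noise levels, and complete proofs appeared recently [7], [8], [9]. For correlation distillation with erasures, O'Donnell and Wright [10] showed that a dictator is optimal when $\epsilon\le1/2$; see [11] for the other range. Bavarian et al. [12] showed that taking the first available index is optimal when two parties holding independent random sets must agree on an element.

The level-one weight of a single set of measure $t\le 1/2$ is at most $t/2$ [13], with improvements for small $t$ in [14]. Integrating the former bound gives $1/8$, where we need $1/9$. Our inequality is a counterpart, for nearly independent pairs of points, of Harper's theorem [15] that the lexicographic numbering minimizes the total edge length of the cube. Its stability version is in the spirit of Friedgut, Kalai and Naor [16].

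## II. Problem Statement

Independently for each $i$, let $Y_i=X_i$ with probability $1-\epsilon$, and $Y_i=0$ otherwise. Bob's function $f:\{-1,0,1\}^n\to\{-1,1\}$ may be randomized. The Greedy Dictator returns the first nonzero $Y_i$, or a fair coin if there is none.

We work on $\Omega=\{-1,1\}^{\mathbb N}$ with the uniform measure, and identify sets with their indicators. Let $\Pi_j$ be the projection onto Fourier level $j$, and put
$$\hat h(i)=\mathbb E[h\,x_i],\qquad W_1(h)=\sum_i\hat h(i)^2,\qquad T_\rho=\sum_{j\ge0}\rho^j\Pi_j .$$
We use the hypercontractive inequality $\|T_{1/\sqrt{k-1}}h\|_k\le\|h\|_2$ for $k\ge2$ [17, Ch. 9]. With $k=4$ and Hölder's inequality, it gives $W_1(S)\le3\Pr(S)^{3/2}$ for every set $S$. The letters $c,C$ denote positive absolute constants whose values may change.

A *chain* is an increasing family $A=(A_t)_{0\le t\le1}$ of subsets of $\Omega$ with $\Pr(A_t)=t$. Its *reversal* is the chain $A^*_t=\Omega\setminus A_{1-t}$.

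Given $f$, let $g(x)=\mathbb E[f(Y^n)\mid X^n=x^n]$. List $\{-1,1\}^n$ in decreasing order of $g$, and refine the list lexicographically using the coordinates beyond $n$. The normalized position $U(x)$ in this list is uniform on $[0,1]$. With $A_t=\{U\le t\}$, define
$$M_f(t):=\mathbb E[g\,(A_t-A_t^*)],\qquad \Delta(f):=\int_0^1M_f(t)\,dt=\mathbb E[g\,(1-2U)].\tag{1}$$
Replacing $U$ by another uniform variable cannot increase the last expression. Also, $\Delta(f)=\frac12\mathbb E|g(X)-g(\tilde X)|$ for independent uniform $X,\tilde X$.

**Proposition 1.** *Let $\Delta^*=(1-\epsilon)/(2-\epsilon)$.*

1. *Uniformly in $f$, as $n\to\infty$,*
$$\frac{G_s(X^n\mid f(Y^n))}{G_s(X^n)}=1-\frac{s(s+1)}2\int_0^1M_f(t)\,t^{s-1}dt+o(1).$$
*The main term is $1-\Delta(f)$ for $s=1$, and $1-\frac32\Delta(f)$ for $s=2$. For these two moments and each $n$, minimizing $G_s(X^n\mid f(Y^n))$ is equivalent to maximizing $\Delta(f)$.*

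2. *Let $\epsilon\le1/2$. The Greedy Dictator has $\Delta=\Delta^*(1-(\epsilon/2)^n)$. If $\Delta(f)\le\Delta^*$ for all $n$ and $f$, then the Greedy Dictator maximizes $\Delta$ for every $n$.*

*Proof:* See the Appendix. ∎

## III. The Guessing Efficiency Near $\epsilon=1/2$

For $|\rho|\le1$ and chains $A,B$, define
$$L:=\sum_{j\ge1}(-\rho)^{j-1}\Pi_j,\qquad [h,h']:=\mathbb E[h\,Lh'],\qquad \mathcal S_\rho(A,B):=\int_0^1[A_t,B_t]\,dt .$$

**Lemma 2.** *Let $\rho=1-2\epsilon$, let $A$ be the chain associated with $f$, and let $B_t=\{-x:x\in A_t^*\}$. Then*
$$M_f(t)\le2t(1-t)+2\rho[A_t,B_t],\qquad \Delta(f)\le\tfrac13+2\rho\,\mathcal S_\rho(A,B).$$

*Proof:* Extend the channel to all coordinates, and obtain $X'$ from $X$ by negating the erased ones. The pairs $(X,Y)$ and $(X',Y)$ have the same law, so
$$M_f(t)=\mathbb E\big[f(Y^n)\,(A_t(X)-A_t^*(X'))\big]\le2t-2\Pr(X\in A_t,\ -X'\in B_t).$$
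The vectors $X$ and $-X'$ are $(-\rho)$-correlated. The last probability is therefore $\mathbb E[A_t\,T_{-\rho}B_t]=t^2-\rho[A_t,B_t]$. ∎

We claim no novelty for this coupling. It also gives the result of [10] for antisymmetric functions, and at $\rho=0$ the bound is a form of the Erdős–Gallai inequality for degree sequences [18].

**Theorem 3.** *There is an absolute constant $\epsilon_0<1/2$ such that for every $\epsilon\in[\epsilon_0,1/2]$, every $n$, and $s\in\{1,2\}$, the Greedy Dictator minimizes $G_s(X^n\mid f(Y^n))$ over all $f$. On this interval,*
$$\gamma_1(\epsilon)=\frac1{2-\epsilon},\qquad\gamma_2(\epsilon)=\frac{1+\epsilon}{4-2\epsilon}.$$

*Proof:* Theorem 10 below gives $\mathcal S_\rho(A,B)\le1/(3(3+\rho))$ for $|\rho|\le\rho_0$. Take $\epsilon_0=(1-\rho_0)/2$. By Lemma 2,
$$\Delta(f)\le\frac13+\frac{2\rho}{3(3+\rho)}=\frac{1+\rho}{3+\rho}=\Delta^*,$$
and Proposition 1 applies. ∎

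**Proposition 4.** *The following also hold.*

1. *For every $s>0$, $\gamma_s(1/2)=2/(s+2)$, and the Greedy Dictator attains this value.*
2. *For every $\epsilon\le1/2$, $\ 0\le\frac1{2-\epsilon}-\gamma_1(\epsilon)\le\frac5{27}(1-2\epsilon)^2$.*
3. *For $1/2<\epsilon<1$ and $s\in\{1,2\}$, Majority is asymptotically strictly better than the Greedy Dictator.*

*Proof:* See the Appendix. ∎

## IV. A Level-One Inequality for Chains

**Theorem 5.** *Every chain satisfies $I(A):=\int_0^1W_1(A_t)\,dt\le1/9$.*

The lexicographic chain attains equality, since its $i$th coefficient is the distance from $t$ to $2^{1-i}\mathbb Z$.

### A. Paths of Integer-Valued Functions

A *path* is a uniformly bounded family of functions $\psi_u:\Omega\to\mathbb Z$, $0\le u\le T$, where $T\ge1$, such that
$$\psi_u(-x)=-\psi_u(x),\qquad\|\psi_u-\psi_{u'}\|_1\le|u-u'|.$$
Let $V(\psi)=\|\psi-\Pi_1\psi\|_2^2$, and let $q_u$ be the probability that $\psi_u$ is an odd integer. The *cost* of the path is
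$$J:=\int_0^T\Big[V(\psi_u)+(q_u-u)_++\big(1-q_u-(T-u)\big)_+\Big]du .$$
The last two terms vanish if the path starts with only even values and ends with only odd values. When $T=1$, their sum is $|q_u-u|$.

A *crossing* is a time $u$ at which $\hat\psi_u(i)\in\mathbb Z+\frac12$ for some $i$. A path is continuous in mean square, so its crossings form a closed set. The *mirror* path $\psi_{T-u}+x_1$ has the same cost. Mirroring exchanges the two penalty terms and reflects the crossings.

Let $J_*$ be the smaller of $1/18$ and the infimum of the costs of all paths. We show that $J_*=1/18$ by treating paths with and without crossings separately.

**Lemma 6.** *Suppose $\hat\psi_{u_0}(i)\in\mathbb Z+\frac12$. Put $\lambda=2u_0$ and*
$$K=8\int_0^{u_0}\big[V(\psi_u)+(q_u-u)_+\big]du,\qquad D=8\int_0^{u_0}\big[(u-u_0)^2-(\hat\psi_u(i)-\hat\psi_{u_0}(i))^2\big]du .$$
*The integrand of $D$ is nonnegative, and*
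$$K\ge\lambda-\lambda^2/2-\lambda^3/3+D\quad\text{for all }\lambda,\tag{2}$$
$$K\ge J_*+\tfrac16\quad\text{if }\lambda\ge1,\tag{3}$$
$$K\ge J_*+\tfrac16+\tfrac{1-\lambda}{36}+D\quad\text{if }\tfrac13\le\lambda\le1.\tag{4}$$

By mirroring, the same bounds apply to the cost on $[u_0,T]$, with $\lambda=2(T-u_0)$.

*Proof:* For $0\le\sigma\le\lambda$, let $\chi_\sigma$ and $e_\sigma$ be the sum and the difference of the restrictions of $\psi_{\sigma/2}$ to $x_i=1$ and $x_i=-1$. Both are integer-valued and 1-Lipschitz in $\|\cdot\|_1$, and $\chi_\sigma$ is antisymmetric. Since $\psi_{\sigma/2}=(\chi_\sigma+x_ie_\sigma)/2$,
$$V(\psi_{\sigma/2})=\tfrac14V(\chi_\sigma)+\tfrac14\operatorname{Var}e_\sigma .$$
The functions $\chi_\sigma$ and $e_\sigma$ are odd integers on the same event, whose probability $p_\sigma$ is at most $2q_{\sigma/2}$. Hence
$$K\ge\int_0^\lambda\big[V(\chi_\sigma)+\operatorname{Var}e_\sigma+2(p_\sigma-\sigma)_+\big]d\sigma.\tag{5}$$

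The number $m=\mathbb Ee_\lambda=2\hat\psi_{u_0}(i)$ is an odd integer, so $\mathbb E(e_\sigma-m)^2\ge1-p_\sigma$. Therefore
$$\operatorname{Var}e_\sigma\ge1-p_\sigma-(\lambda-\sigma)^2+d_\sigma,\tag{6}$$
where $d_\sigma=(\lambda-\sigma)^2-(\mathbb Ee_\sigma-m)^2\ge0$ has integral $D$. Substituting (6) in (5) and dropping $V$ gives (2).

Let $\lambda\ge1$. Then $\chi$ is a path, and its cost is at least $J_*$. What remains of the integrand in (5) after subtracting the integrand of this cost is
$$\operatorname{Var}e_\sigma+(p_\sigma-\sigma)_+-(1-p_\sigma-\lambda+\sigma)_+.\tag{7}$$
Let $\tau_\sigma$ be the point of $[1-\lambda+\sigma,\sigma]$ nearest to $p_\sigma$. We claim that (7) is at least $\tau_\sigma(1-\tau_\sigma)$. If $p_\sigma<1-\lambda+\sigma$, this follows from (6). Otherwise, note that comparing two independent copies of $e_\sigma$ gives $\operatorname{Var}e_\sigma\ge p_\sigma(1-p_\sigma)$, and that $p(1-p)$ is 1-Lipschitz on $[0,1]$. The function $\tau$ is 1-Lipschitz, takes values in $[0,1]$, and goes from $0$ to $1$. Thus $\int\tau(1-\tau)\ge1/6$, proving (3).

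Let $\frac12\le\lambda\le1$. The path $(\chi_{\lambda v})_{0\le v\le1}$ gives
$$\int_0^\lambda\big[V(\chi_\sigma)+|p_\sigma-\sigma/\lambda|\big]d\sigma\ge\lambda J_* .$$
Since $|p_\sigma-\sigma/\lambda|\le\sigma/\lambda-p_\sigma+2(p_\sigma-\sigma)_+$, (5) and (6) imply
$$K-D\ge\lambda J_*+\frac\lambda2-\frac{\lambda^3}3=J_*+\frac16+(1-\lambda)\Big(\frac{\lambda+\lambda^2}3-\frac16-J_*\Big).$$
The last factor is at least $\frac14-\frac16-\frac1{18}=\frac1{36}$. Finally, for $\frac13\le\lambda\le\frac12$, the polynomial in (2) is at least $\frac{43}{162}>\frac1{18}+\frac16+\frac1{36}$. This proves (4). ∎

Write $\ell_u=\Pi_1\psi_u$ and
$$\varphi_u:=\mathbb E\cos(\pi\ell_u)=\prod_i\cos(\pi\hat\psi_u(i)).$$
On an interval without crossings, $\varphi_u$ is nonzero and has constant sign.

**Lemma 7.** *If $\varphi_u>0$ on $[T-0.49,\,T-1/6]$, then $J\ge0.0565>1/18$.*

*Proof:* The function $(\arccos y)^2$ is convex on $[-1,1]$. Its tangent at $y=1/2$ shows that for every real $w$,
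$$w^2\ge\alpha-\kappa\cos\pi w,\qquad \kappa=\frac4{3\sqrt3\,\pi},\quad\alpha=\frac19+\frac\kappa2 .$$
Here $\alpha>0.233$ and $\alpha+\kappa<0.48$. Where $\psi_u$ is an odd integer, this gives $(\psi_u-\ell_u)^2\ge\alpha+\kappa\cos\pi\ell_u$. Elsewhere, trivially $(\psi_u-\ell_u)^2\ge-\kappa+\kappa\cos\pi\ell_u$. So whenever $\varphi_u>0$,
$$V(\psi_u)\ge0.233-0.48(1-q_u),$$
and the integrand of $J$ is at least $0.233-0.48(T-u)$.

Let $T-v$ be the first crossing after $T-1/6$, with $v=0$ if there is none. The preceding bound holds on $[T-0.49,T-v)$. By (2), the cost on $[T-v,T]$ is at least
$$v/4-v^2/4-v^3/3\ \ge\ 0.233v-0.24v^2,$$
because $v\le1/6$. Altogether,
$$J\ge\int_0^{0.49}(0.233-0.48w)_+\,dw=\frac{0.233^2}{0.96}>0.0565 .\qquad∎$$

**Proposition 8.** *Every path has cost at least $1/18$.*

*Proof:* Suppose there is a crossing in $[1/6,T-1/6]$. Applying (3) or (4) on each side of it gives $J\ge J_*/4+1/24$.

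Otherwise, $\varphi$ has constant sign on this interval. Mirroring reverses the sign, so Lemma 7 applies to the path or to its mirror, and $J\ge0.0565$.

If $J_*<1/18$, then $J_*$ is the infimum of the costs. It follows that $J_*\ge J_*/4+1/24$, a contradiction. ∎

*Proof of Theorem 5:* The functions
$$\psi_u(x)=A_{u/2}(x)-A_{u/2}(-x),\qquad0\le u\le1,\tag{8}$$
form a path with $\|\psi_u\|_2^2=q_u\le u$ and $W_1(\psi_u)=4W_1(A_{u/2})$. Its cost is
$$J=\int_0^1\big(u-4W_1(A_{u/2})\big)du=\frac12-8\int_0^{1/2}W_1(A_t)\,dt .$$
Proposition 8 gives $\int_0^{1/2}W_1(A_t)\,dt\le1/18$. Applying this to $A^*$ bounds the integral over $[1/2,1]$. ∎

### B. Stability

Fix a coordinate $x_i$, possibly after changing its sign. The sections of a chain $A$ at $x_i=\pm1$, parametrized by their own measures, are chains $A^\pm$ in the remaining coordinates.

For $0\le\sigma\le1$, let $b(\sigma)$ be the measure of the section of $A_{\sigma/2}$ at $x_i=-1$. The other section then has measure $\sigma-b(\sigma)$. Define $b^*$ in the same way from $A^*$ and $-x_i$, and put
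$$R(A):=\int_0^1(b+b^*)\,d\sigma .$$
Thus $R(A)=0$ means that the chain fills the half-cube $\{x_i=1\}$ first. The function $b$ is nondecreasing and 1-Lipschitz with $b(0)=0$, so $b(1)^2\le2R(A)$.

**Lemma 9.** *Every chain has a signed coordinate for which $R(A)\le C\,(1/9-I(A))$.*

*Proof:* We may assume that $\eta=1/9-I(A)$ is smaller than a suitable absolute constant. The path (8) has cost at most $1/18+8\eta$. Since $|\hat\psi_u(i)|\le u$, all its crossings lie in $[1/2,1]$. For a crossing of coordinate $i$ at a time $u_0\le5/6$, apply (3) on the left and (4) on the right:
$$\frac{2u_0-1}{36}+8\int_{u_0}^1\big[(u-u_0)^2-(\hat\psi_u(i)-\hat\psi_{u_0}(i))^2\big]du\le64\eta.\tag{9}$$

In particular, there is no crossing in $[0.51,5/6]$. By Lemma 7, $\varphi$ is negative there. Hence, after a change of sign, some coordinate satisfies $\hat\psi_u(i)>1/2$ on this whole interval. Let $u_0$ be its last crossing before $0.51$.

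We have $\hat\psi_u(i)=u-2b(u)$, so $2b(u_0)=u_0-1/2\le C\eta$. Wherever $\hat\psi_u(i)\ge1/2$, the integrand in (9) is at least
$$2(u-u_0)\,(b(u)-b(u_0)).$$
Integrating over $[0.8,5/6]$ gives $b(0.8)\le C\eta$. Thus $\hat\psi_{0.8}(i)\ge3/4$, and the Lipschitz condition keeps $\hat\psi_u(i)\ge1/2$ on all of $[u_0,1]$. Now (9) and the monotonicity of $b$ give $\int_0^1b\le C\eta$.

It follows that $A_{1/2}$ differs from $\{x_i=1\}$ on a set of measure at most $C\sqrt\eta$. The same argument applied to $A^*$ must therefore select the half-cube $\{x_i=-1\}$, and it gives $\int_0^1b^*\le C\eta$. ∎

## V. Chains Under Small Correlation

**Theorem 10.** *There is an absolute constant $\rho_0>0$ such that for $|\rho|\le\rho_0$, all chains $A,B$ satisfy*
$$\mathcal S_\rho(A,B)\le\mathcal S^*:=\frac1{3(3+\rho)}.$$

We will split both chains along one coordinate. The difficulty is that a few misplaced points can increase $\mathcal S_\rho$ if they lie where $LA_t^\pm$ or $LB_t^\pm$ is very large. We therefore prove a stronger inequality that also controls the tails of these functions.

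### A. Splitting a Pair of Chains

Fix a signed coordinate $x_i$, and let $t=\sigma/2\le1/2$. Put $F=A^+_\sigma$ and $G=B^+_\sigma$. The sections of $A_t$ at $x_i=1$ and $x_i=-1$ have the form $F-P$ and $N$, where $P,N$ are indicators of mean $b=b(\sigma)$. Likewise, the sections of $B_t$ are $G-P'$ and $N'$, where $P',N'$ have mean $b'$. Since $L(x_ih)=x_i(\mathbb Eh-\rho Lh)$ for $h$ not depending on $x_i$,
$$LA_t=(t-b)x_i+\frac{1-\rho x_i}2L(F-P)+\frac{1+\rho x_i}2LN,\tag{10}$$
and
$$\begin{aligned}[A_t,B_t]={}&(t-b)(t-b')+\frac{1-\rho}4\big([F-P,G-P']+[N,N']\big)\\&+\frac{1+\rho}4\big([F-P,N']+[N,G-P']\big).\end{aligned}\tag{11}$$

The range $t\ge1/2$ is handled by passing to $A^*,B^*$ and $-x_i$. This replaces $(A^+,B^+)$ by the reversals of $(A^-,B^-)$. The quantities $\mathcal S_\rho$, $\eta$, $r$ and $\Phi$ used below are invariant under reversal, so we always treat only $t\le1/2$. A subscript $\pm$ indicates the value of a quantity for the pair $(A^\pm,B^\pm)$.

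When both chains are lexicographic, (11) gives $\mathcal S_\rho=\frac1{12}+\frac{1-\rho}4\mathcal S_\rho$. Thus Theorem 10 is sharp.

Define
$$\eta=\eta(A,B):=\frac19-\mathcal S_0(A,B)=\frac19-\frac{I(A)+I(B)}2+\frac12\int_0^1W_1(A_t-B_t)\,dt .$$
This is nonnegative by Theorem 5.

**Lemma 11.** *If $\eta$ is below a suitable absolute constant, there is a signed coordinate, common to both chains, for which $R:=R(A)+R(B)\le C\eta$ and $\eta_\pm\le C\sqrt\eta$.*

*Proof:* Both $I(A)$ and $I(B)$ are at least $1/9-2\eta$, so Lemma 9 supplies a half-cube for each chain. The sets $A_t$ and $B_t$ are within $|t-1/2|+C\sqrt\eta$ of their respective half-cubes. If the half-cubes were different, we would have $\int W_1(A_t-B_t)\,dt\ge c$, which is impossible for small $\eta$.

At $\rho=0$, (11) and the Cauchy–Schwarz inequality give
$$\frac19-\eta\le\frac1{12}+\frac18\Big(\frac29-\eta_+-\eta_-\Big)+C\sqrt R .$$
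This proves the bound on $\eta_\pm$. ∎

### B. Controlling the Tails

Let $k$ be a large integer, to be fixed at the end, and assume $|\rho|\le e^{-k}$. The constants $c,C$ do not depend on $k$. Hypercontractivity gives
$$\|Lh\|_k\le\sqrt k\,\|h\|_2 .\tag{12}$$
Put
$$\|(y,y')\|_*=\max\{|y|,\,|y'|,\,100|y-y'|\},\qquad\theta(t)=0.51+\tfrac12\min(t,1-t).$$
For a pair of chains, define
$$z_t=\big(\|(LA_t,LB_t)\|_*-\theta(t)\big)_+,\qquad r=\sup_t\|z_t\|_k,\qquad\Phi=(100r)^k .$$
By (12), always $r\le C\sqrt k$.

**Lemma 12.** *If $\eta$ and $1/k$ are below suitable absolute constants, the coordinate of Lemma 11 satisfies*
$$r\le0.6\max(r_+,r_-)+C\sqrt k\,R^{1/4},\tag{13}$$
$$\mathcal S_\rho\le\frac1{12}+\frac{1-\rho}8(\mathcal S_{\rho,+}+\mathcal S_{\rho,-})-cR+\Phi_++\Phi_- .\tag{14}$$

*Proof:* Recall that $b,b'\le\sqrt{2R}$. By (10) and (12),
$$(LA_t,LB_t)=tx_i\,(1,1)+\frac{1-\rho x_i}2\,(LF,LG)$$
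up to an error whose $k$-norm is at most $C\sqrt k\,R^{1/4}$. For $t\le1/2$ and $|\rho|\le0.01$,
$$t+\frac{1+|\rho|}2\,\theta(2t)\le\theta(t).$$
The triangle inequality now gives (13).

For (14), let $\xi=R^{1/4}+|\rho|$. If $S,S'$ are any two of $P,N,P',N'$, possibly equal, then
$$|[S,S']|\le\sqrt{W_1(S)W_1(S')}+|\rho|\,\|S\|_2\|S'\|_2\le C\xi\,(b+b').$$
Hence (11) implies
$$[A_t,B_t]\le t^2+\frac{1-\rho}4[F,G]+\frac14(\mathcal E+\mathcal E')+C\xi\,(b+b'),\tag{15}$$
where
$$\mathcal E=-2\sigma b+(1+\rho)[N,G]+(1-\rho)\big([P,F-G]-[P,F]\big),$$
and $\mathcal E'$ is obtained by exchanging the two chains.

Since $z\le0.01+(100z)^k$ for every $z\ge0$, the definition of $\Phi_+$ gives
$$[N,G]\le(\theta(\sigma)+0.01)\,b+\Phi_+,\qquad[P,F-G]\le0.01\,(b+\Phi_+).\tag{16}$$

To bound the remaining term, let $Q(a)=[A_a^+,A_a^+]$. Then $-|\rho|a(1-a)\le Q(a)\le a(1-a)$, and
$$-2[P,F]=Q(\sigma-b)-Q(\sigma)-[P,P].$$
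Write $a=\sigma-b(\sigma)$, so that $d\sigma=da+db$. This gives
$$\int_0^1\big(Q(a)-Q(\sigma)\big)d\sigma=\int_0^1Q(a)\,db(\sigma)-\int_{1-b(1)}^1Q(v)\,dv .$$
The second term on the right contributes at most $|\rho|b(1)^2/2\le|\rho|\int b$. For the first, use $Q(a)\le\sigma(1-\sigma)+\sigma b$. Integrate the first summand by parts, and use $db\le d\sigma$ in the second. The result is
$$-\int_0^1[P,F]\,d\sigma\le\int_0^1b\,\Big(\frac{3\sigma-1}2+C\xi\Big)d\sigma.\tag{17}$$

Combining (16) and (17),
$$\int_0^1\mathcal E\,d\sigma\le\int_0^1b\,\Big(0.03+C\xi-\big(\sigma-\tfrac12\big)_+\Big)d\sigma+2\Phi_+ .$$
The factor multiplying $b$ is nonincreasing and has mean $-0.095+C\xi$, while $b$ is nondecreasing. For small $\xi$, Chebyshev's integral inequality bounds the right side by $-0.09\int b+2\Phi_+$. The same holds for $\mathcal E'$ with $b'$. Integrating (15), with $dt=d\sigma/2$, and adding the range $t\ge1/2$ proves (14). ∎

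*Proof of Theorem 10:* We first show that nearly optimal pairs have small $r$. Let $\bar r(\delta)$ be the supremum of $r$ over pairs with $\eta\le\delta$. Lemma 11 and (13) give
$$\bar r(\delta)\le0.6\,\bar r(C\sqrt\delta)+C\sqrt k\,\delta^{1/4}.$$
After enlarging $C$, this holds for every $\delta$, because $r\le C\sqrt k$. Iterating $m$ times, for $\delta\le1$,
$$\bar r(\delta)\le C\sqrt k\,\big(0.6^m+\delta^{2^{-m-2}}\big).$$
Take $m=\lfloor0.9\log_2k\rfloor$, so that $0.6^m\le Ck^{-0.66}$. For all large $k$, uniformly in $|\rho|\le e^{-k}$, we obtain
$$\bar r(e^{-k/3})\le10^{-3}.\tag{18}$$

Now define
$$\Lambda:=\sup_{A,B}\Big(\mathcal S_\rho+\min\{20\Phi,\,e^{-k}\}\Big)-\mathcal S^* .$$
Suppose that $\Lambda>0$, and choose a pair for which the expression in parentheses exceeds $\mathcal S^*+\Lambda/2$. Since $|\mathcal S_\rho-\mathcal S_0|\le|\rho|$ and $|\mathcal S^*-1/9|\le|\rho|$, this pair has $\eta\le3e^{-k}$. For large $k$, Lemma 11 gives $R\le Ce^{-k}$ and $\eta_\pm\le e^{-k/3}$.

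By (18), $20\Phi_\pm\le20\cdot10^{-k}\le e^{-k}$. The definition of $\Lambda$ therefore implies
$$\mathcal S_{\rho,\pm}\le\mathcal S^*+\Lambda-20\Phi_\pm .$$
Substitute this in (14), and use $\frac1{12}+\frac{1-\rho}4\mathcal S^*=\mathcal S^*$:
$$\mathcal S_\rho\le\mathcal S^*+\Lambda/3-(\Phi_++\Phi_-)-cR.\tag{19}$$

On the other hand, (13) and the inequality $x+y\le\max(5x/4,5y)$ give
$$20\Phi\le20\,(3/4)^k\max(\Phi_+,\Phi_-)+20\,\big(C\sqrt k\,R^{1/4}\big)^k .$$
Since $R\le Ce^{-k}$, the right side is at most $\Phi_++\Phi_-+cR$ for large $k$, with $c$ as in (19). Thus $\mathcal S_\rho+20\Phi\le\mathcal S^*+\Lambda/3$, contradicting the choice of the pair.

Hence $\Lambda\le0$ once $k$ is a sufficiently large absolute constant. The theorem follows with $\rho_0=e^{-k}$. ∎

*Remark 13.* Negative $\rho$ gives a result on the coding problem of [15], [19], which was solved there for small crossover probabilities. Let $h:\{-1,1\}^n\to\{1,\dots,2^n\}$ be a numbering, with normalized position $U$ and chain $A$ as in Section II. Let $X'$ be the output of a binary symmetric channel with input $X$ and crossover probability $(1+\rho)/2$. Then
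$$\mathbb E|U(X)-U(X')|=\tfrac13+2\rho\,\mathcal S_\rho(A,A).$$
The left side equals $2^{-n}\mathbb E|h(X^n)-h(X'^n)|$ plus a term that does not depend on $h$. So for $-\rho_0\le\rho\le0$, the natural binary code minimizes the mean absolute error at every blocklength.

## Appendix: Proofs

*Proof of Proposition 1:* Let $N=2^n$, and let $g_1\ge\dots\ge g_N$ be the values of $g$. The posterior given $f(Y^n)=\pm1$ is proportional to $1\pm g$, so Alice reads the list forwards or backwards. Summation by parts gives
$$\begin{aligned}G_s(X^n\mid f(Y^n))&=G_s(X^n)+\frac1{2N}\sum_{j=1}^N(g_j-g_{N+1-j})\,j^s\\&=G_s(X^n)-\frac12\sum_{j=1}^{N-1}M_f(j/N)\big((j+1)^s-j^s\big).\end{aligned}$$
The asymptotic formula follows because $M_f$ is 2-Lipschitz and $G_s(X^n)\sim N^s/(s+1)$. Moreover, $M_f$ is linear between multiples of $1/N$, and $M_f(t)=M_f(1-t)$. The last sum is therefore $N\Delta(f)$ for $s=1$, and $N(N+1)\Delta(f)$ for $s=2$.

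The Greedy Dictator has $g=(1-\epsilon)\sum_{i\le n}\epsilon^{i-1}x_i$. For $\epsilon\le1/2$ the lexicographic order sorts this function, and $1-2U=\sum_i2^{-i}x_i$. Its value of $\Delta$ follows from (1).

Given any $f$ on $n$ symbols, append $m$ symbols. When the first $n$ are all erased, send the Greedy Dictator of the new symbols instead of $f$. Up to a constant, this adds $(1-\epsilon)\sum_{i=n+1}^{n+m}\epsilon^{i-1}x_i$ to $g$. Evaluating (1) with the old $U$ shows that the new function has
$$\Delta\ge\Delta(f)+(\epsilon/2)^n\Delta^*\big(1-(\epsilon/2)^m\big).$$
If the left side is always at most $\Delta^*$, letting $m\to\infty$ gives $\Delta(f)\le\Delta^*(1-(\epsilon/2)^n)$. ∎

*Proof of Proposition 4:* 1) At $\epsilon=1/2$, Lemma 2 gives $M_f(t)\le2t(1-t)$. For the Greedy Dictator, $g\to1-2U$ uniformly, so equality holds in the limit. Substituting in Proposition 1 gives $2/(s+2)$.

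2) Let $\rho=1-2\epsilon\ge0$. The total nonconstant Fourier weight of a chain integrates to $1/6$. By Theorem 5 and the Cauchy–Schwarz inequality, $\mathcal S_\rho\le(1-\rho)/9+\rho/6$. Lemma 2 gives $\Delta(f)\le\frac13+\frac{2\rho}9+\frac{\rho^2}9$, while $\Delta^*\ge\frac13+\frac{2\rho}9-\frac{2\rho^2}{27}$.

3) Define $\vartheta\in(0,\pi/6)$ by $\sin^2\vartheta=(1-\epsilon)/2$. For the Greedy Dictator, (1) and the Cauchy–Schwarz inequality give
$$\Delta\le\frac{\|g\|_2}{\sqrt3}\le\sqrt{\frac{1-\epsilon}{3(1+\epsilon)}}=\frac{\tan\vartheta}{\sqrt3}.$$
For Majority with ties broken at random, the central limit theorem gives
$$\Delta\ge\mathbb E\Big[\operatorname{sgn}\Big(\sum_{i\le n}Y_i\Big)\operatorname{sgn}\Big(\sum_{i\le n}(X_i-\tilde X_i)\Big)\Big]\longrightarrow\frac{2\vartheta}\pi .$$
The two bounds agree at $\vartheta=0$ and $\vartheta=\pi/6$. Since $\tan$ is strictly convex, the second is strictly larger in between. ∎
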